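# The Throughput Threshold for Traffic Engineering with Migration Is $1/k^2$ for Every Fixed $k$, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In traffic engineering with migration, an operator attaches each user to one of at most $k$ locations and then routes as much traffic as possible. Random placement achieves $1/k^2$ of the optimum in expectation. We prove that, for every fixed $k\ge2$ and $\varepsilon>0$, achieving $1/k^2+\varepsilon$ is NP-hard, even in undirected networks with unit capacities. The previous hardness bounds were $0.87435$ for $k=2$ and $O(\log k/k)$ in general, both based on Unique Games. Our result also rules out the previously claimed ratios $1/k$ and $0.874$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For large $k$, more is possible when paths are short. If all routes are limited to $h$ hops, we give a randomized algorithm with ratio $\Omega(1/(k\tau)+\log k/(k\tau^2))$, where $\tau=1+\log_k h$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the better of this algorithm and random placement is optimal within a factor $O(\log^2k)$ for all fixed $k$ and $h$.

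## 1. INTRODUCTION

An operator who can move virtual machines, or rehome customer links, controls the endpoints of traffic as well as its routes. The manuscript [2] formalized this as *traffic engineering (TE) with migration*. For maximizing throughput with at most $k$ potential links per user, it gave a $1/k^2$-approximation. Through a connection with MAX-2-AND, it also claimed the ratio $1/k$ in general and $0.874$ for $k=2$, and it gave a Unique Games hardness bound of $0.87435$ for $k=2$.

These bounds suggest that migration behaves like a constraint satisfaction problem with two variables per constraint (Max 2-CSP). In a network, however, different pairs of users compete for capacity. We study the effect of this competition through two questions:

- What is the best ratio achievable in polynomial time for a given $k$?
- In which networks can the guarantees known for Max 2-CSP be recovered?

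We answer the first question exactly. For every fixed $k\ge2$, beating $1/k^2$ by any constant is NP-hard (Theorem 4.1). In particular, the threshold for two potential links is $1/4$. It follows that the larger ratios claimed in [2] cannot hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we identify the gap in their derivation.

The answer to the second question depends on path length. Suppose that routes have at most $h$ hops, and put $\tau=1+\log_k h$. We give a randomized algorithm with ratio $\Omega(1/(k\tau)+\log k/(k\tau^2))$ (Theorem 5.1). This is $\Omega(\log k/k)$ when $h\le k^{O(1)}$. With unrestricted routing on $n$ nodes it is $\Omega(\log k/(k\log n))$, which beats $1/k^2$ once $k\log k\gg\log n$. Under the Unique Games Conjecture (UGC), we prove a hardness bound that matches the better of this ratio and $1/k^2$ within $O(\log^2k)$, for all fixed $k$ and $h$ (Theorem 5.4).

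**Organization.** Section 2 reviews the model. Section 3 builds the networks behind both hardness results, and Section 4 proves the $1/k^2$ threshold. Section 5 gives the algorithm and shows that it is nearly optimal. Section 6 revisits the connection with MAX-2-AND. Related work and open problems are in Sections 7 and 8.

## 2. TE WITH MIGRATION TODAY

The network has $n$ nodes, an edge set $E$, and capacities $c_e>0$. It may be directed, undirected (the two directions share capacity), or full-duplex (each direction has capacity $c_e$). All our theorems hold under each convention.

**Users and placements:** Each user $u$ has a nonempty set $L_u$ of at most $k$ *potential links*, each leading to a network node. We assume $k\ge2$. Distinct users $u,v$ have a demand $d_{uv}\ge0$. A *placement* chooses one potential link per user.

**Sum of throughputs (SoT):** The goal is to find a placement and a fractional multicommodity flow of maximum total value. The flow must respect capacities and send at most $d_{uv}$ from $u$ to $v$. We write $\mathrm{OPT}$ for the optimum. The ratio of a randomized algorithm refers to its expected throughput.

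**Hop limits:** $\mathrm{OPT}_h$ is the optimum when each flow path has at most $h\ge1$ network edges, so $\mathrm{OPT}_n=\mathrm{OPT}$. We set
$$\tau=1+\log_k h,\qquad \tau^*=\min\{\tau,k\}.$$

**The baseline:** A uniformly random placement agrees with an optimal one on any two users with probability at least $1/k^2$. Keeping the optimal flow between such pairs gives ratio $1/k^2$, with or without a hop limit. For fixed $k$, Theorem 5.2 of [2] attains $\mathrm{OPT}/k^2$ deterministically.

## 3. FROM CONFLICTS TO NETWORKS

We first show that networks can simulate a simpler optimization problem.

### 3.1 Conflict Systems

A *conflict system* consists of:

- A set $V$ of variables with values in $\mathbb Z_k$. A *literal* is a pair $(v,a)\in V\times\mathbb Z_k$.
- A set $W$ of *classes*. Each has a nonempty list of literals, with repetitions allowed.
- A family $\mathcal K$ of nonempty subsets of $W$, called *conflict sets*.

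The system is *$(t,A,b)$-bounded* if conflict sets have size at most $t$, each class lies in at most $A$ conflict sets, lists have length at most $b$, and each variable occurs in at most $b$ classes.

A *mixed assignment* $\xi$ gives each variable $v$ a probability distribution $\xi_v$ on $\mathbb Z_k$. The *agreement* $\operatorname{agr}_w(\xi)$ is the average of $\xi_v(a)$ over the list of $w$. Weights $\lambda\in[0,1]^W$ are *admissible* if $\sum_{w\in K}\lambda_w\le1$ for every $K\in\mathcal K$. Define
$$\mathrm{Val}=\max_{\xi,\ \lambda\text{ admissible}}\ \sum_{w\in W}\lambda_w\operatorname{agr}_w(\xi)^2 .$$
Let $\mathrm{Int}$ be the same maximum restricted to deterministic $\xi$ and $0/1$ weights.

**LEMMA 3.1.** *Fix $k,t,A,b$ and a rational $\gamma\in(0,1/2]$, and put*
$$D=\lceil t/\gamma^t\rceil,\qquad g=\lceil 2(1+AD(t+1))/\gamma\rceil .$$
*There are an integer $R$ and a deterministic polynomial-time map from $(t,A,b)$-bounded systems to instances with $k$ links per user, unit capacities and $0/1$ demands, such that*
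$$\mathrm{Int}-3\gamma|W|\ \le\ \frac{\mathrm{OPT}_g}{R}\ \le\ \frac{\mathrm{OPT}}R\ \le\ \mathrm{Val}+3\gamma|W| .$$
*If $\mathcal K$ is empty, then $\mathrm{OPT}_g$ may be replaced by $\mathrm{OPT}_1$.*

### 3.2 The Construction

Each class will contribute about $R$ demands, each with one intended path, or *route*. Routes of conflicting classes share edges called *gates*. As in the work of Andrews and Zhang [1], high girth makes unintended paths too long to carry much traffic.

**Step I: Assign types.** Let $J$ be the graph on $V\cup W\cup\mathcal K$ that joins each class to its variables and its conflict sets. Its degree is bounded. We can therefore color it greedily, with a constant number of colors, so that distinct vertices within distance $2g$ have different colors.

The *type* of a variable is its color. The type of a class is its color together with its list, with variables replaced by their colors. The type of a conflict set is its color together with the set of types of its classes. The number of possible types is a constant.

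**Step II: Build a template.** Let $M$ be a large integer and $R=\lceil b/\gamma^2\rceil M$. Create the following objects, making all choices independently and uniformly.

- Each variable type $c$ has $M$ users $(c,i)$.
- Each class type has $R$ routes. If its list has length $\ell$, each route chooses two *ends* in $[\ell]\times[M]$. An end $(p,i)$ joins the route to the user $(c,i)$, where $c$ is the color in the $p$-th literal.
- Each conflict type has $DR$ gates. Each gate chooses one route of each of its class types and is joined to those routes.

This gives a bipartite multigraph, with routes on one side and users and gates on the other. The following hold with probability tending to 1 as $M\to\infty$.

**(a)** *For every class type and every $S\subseteq[\ell]\times[M]$ of density $\alpha$, the number of routes of that type with both ends in $S$ is within $\gamma R$ of $\alpha^2R$.*

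By Hoeffding's inequality, one set fails with probability at most $2e^{-2\gamma^2R}\le2e^{-2bM}$. There are $O(2^{bM})$ sets.

**(b)** *Take any conflict type and, for each of its class types, any set of at least $\gamma R$ routes. Then some gate of that conflict type chooses all its routes from these sets.*

One choice of sets fails with probability at most $(1-\gamma^t)^{DR}\le e^{-tR}$. There are $O(2^{tR})$ choices.

**(c)** *There are at most $\gamma R$ cycles of length at most $2g$, counting cycles of length two.*

A cycle of length $l$ is specified by its vertices and by the $l$ distinct random choices that create its edges. There are $O(M^l)$ specifications, each occurring with probability at most $M^{-l}$. So the expected number of short cycles is $O(1)$, and Markov's inequality applies.

Fix an $M$ and an outcome satisfying (a)–(c). This object has constant size and can be found by exhaustive search. Following Erdős [8], delete one route from each short cycle.

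**Step III: Copy the template.** Give each variable $v$ its own users $(v,i)$, $i\in[M]$. Give each class a copy of the surviving routes of its type, and each conflict set a copy of the gates of its type.

If the $p$-th literal of $w$ is $(v,a)$, then an end $(p,i)$ of a route of $w$ joins it to the user $(v,i)$ and *requests* the value $a$. A gate of $K$ is joined to a route of $w\in K$ when their originals are joined. Call the resulting graph $H$.

The graph $H$ has no cycle of length at most $2g$. Such a cycle would project to a closed walk of the same length in $J$, on which distinct vertices have distinct types. It would therefore map injectively to a short cycle of the template. In particular, each route joins two different users, and no two routes join the same pair.

**Step IV: Build the network.** Each user $u$ has potential links to $k$ private nodes $u_a$, $a\in\mathbb Z_k$. Each gate becomes an edge between two new nodes, with a designated forward direction.

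Suppose route $r$ joins $u$ and $u'$, requesting $a$ and $a'$. Set $d_{uu'}=1$. Create a path $P_r$ that starts at $u_a$, crosses each gate of $r$ once in the forward direction, and ends at $u'_{a'}$. The non-gate edges of $P_r$ are new edges, called the *connectors* of $r$.

All other demands are 0 and all capacities are 1. In the directed case, orient the edges forward. Each gate accounts for one edge and at most $t$ connectors, and each route for one further connector. Hence
$$|E|\le(1+AD(t+1))R|W|,\qquad\text{so}\qquad 2|E|/g\le\gamma R|W|. \tag{1}$$

### 3.3 Throughput of the Network

**LEMMA 3.2.** *Let route $r$ join $u$ and $u'$. If $Q$ is a simple path in the underlying undirected network from a node of $u$ to a node of $u'$, and $Q$ has fewer than $g$ edges, then $Q=P_r$.*

PROOF. Every network node has an *owner*, which is a user or a gate. The path $Q$ begins and ends with connectors. Successive connectors on $Q$ either meet at a node or are separated by one gate edge.

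Split the sequence of connectors into maximal runs from the same route, and call these routes $r_1,\dots,r_m$. The $i$-th run, with the gate edges inside it, is a subpath of $P_{r_i}$ that begins and ends with a connector. Its endpoints therefore have different owners $o_{i-1}$ and $o_i$, and the next run starts at a node owned by $o_i$. Since also $r_i\ne r_{i+1}$,
$$u=o_0,\ r_1,\ o_1,\ \dots,\ r_m,\ o_m=u'$$
is a non-backtracking walk in $H$.

This walk and the walk $u,r,u'$ together use at most $2g$ edges, so these edges form a forest. A forest has at most one non-backtracking walk between two given vertices. Hence $m=1$ and $r_1=r$, which forces $Q=P_r$. □

PROOF OF LEMMA 3.1. Given a placement, let $\xi_v(a)$ be the fraction of users $(v,i)$ placed at value $a$. Call a route *active* if both its users are placed as it requests. By (a) and (c), the number of active routes of class $w$ lies between
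$$(\operatorname{agr}_w(\xi)^2-2\gamma)R\quad\text{and}\quad(\operatorname{agr}_w(\xi)^2+\gamma)R. \tag{2}$$

*Lower bound.* Take $\xi,\lambda$ attaining $\mathrm{Int}$, and place all users of each variable at its assigned value. Consider the active routes of classes with $\lambda_w=1$. Their paths are edge-disjoint, because each gate is joined to at most one route of these classes. By (1), at most $\gamma R|W|$ of the paths have more than $g$ edges. Send one unit along each of the others and apply (2). If $\mathcal K$ is empty, every $P_r$ is a single edge.

*Upper bound.* Take any placement and feasible flow, decomposed into simple paths. Each edge carries at most 2 units in its two directions together. By (1), paths with at least $g$ edges carry at most $\gamma R|W|$ in total. By Lemma 3.2, the remaining flow consists of amounts $y_r\in[0,1]$ on the paths $P_r$, with $y_r=0$ unless $r$ is active.

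Let $\lambda_w$ be the $\lceil\gamma R\rceil$-th largest $y_r$ in class $w$. It exists because at least $(1-\gamma)R\ge\gamma R$ routes survive. For $K\in\mathcal K$, property (b) gives one gate that is crossed, for every $w\in K$, by a route of $w$ with $y_r\ge\lambda_w$. All these routes cross it forward, so $\sum_{w\in K}\lambda_w\le1$. Thus $\lambda$ is admissible.

Fewer than $\gamma R$ routes of $w$ carry more than $\lambda_w$. By (2), the class therefore carries at most
$$\gamma R+\lambda_w(\operatorname{agr}_w(\xi)^2+\gamma)R .$$
Sum over the classes and add the flow on long paths. □

## 4. RANDOM PLACEMENT IS OPTIMAL

**THEOREM 4.1.** *For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the maximum SoT within $1/k^2+\varepsilon$. This holds with unit capacities and $0/1$ demands, in directed, undirected and full-duplex networks.*

We reduce from *Label Cover*. An instance is a bipartite graph with sides $X,Y$, an alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge. A labeling $z$ satisfies the edge $xy$ if $\pi_{xy}(z_x)=z_y$.

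The PCP and parallel repetition theorems [3, 21], applied to the regular instances of [9], give the following. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges. The alphabet size and all degrees are bounded in terms of $\eta$, and all vertices of $X$ have the same degree $d$.

PROOF. Fix a small rational $\delta>0$ and take $\eta=\delta^3$. Create a variable $(x,c)$ for each $x\in X$ and $c\in\mathbb Z_k^\Sigma$. For $x\in X$ and $z\in\Sigma$, create a class $(x,z)$ that lists the literal $((x,c),c(z))$ once for every $c$. Thus the class describes the long code [6] of $z$. The conflict sets are:

- $\{x\}\times\Sigma$, for each $x\in X$;
- for each $y\in Y$, every nonempty set of classes $(x,z)$, with $x$ adjacent to $y$, whose projections $\pi_{xy}(z)$ are all different.

This system is $(t,A,b)$-bounded for constants that depend only on $k$ and $\delta$.

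*Completeness.* Given a satisfying labeling, assign $c(z_x)$ to the variable $(x,c)$, and give weight 1 to the classes $(x,z_x)$ only. These classes have agreement 1, and no conflict set contains two of them. Hence $\mathrm{Int}\ge|X|$.

*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix $\xi$ and admissible $\lambda$, and put
$$S_x=\{z:\operatorname{agr}_{(x,z)}(\xi)>1/k+\delta\}.$$

Consider functions $\mathbb Z_k^\Sigma\to\mathbb R^k$, with the inner product averaged over $c$. The functions $\varphi_z(c)=\mathbf e_{c(z)}-\frac1k\mathbf 1$ are orthogonal and have norm at most 1. The function $c\mapsto\xi_{(x,c)}$ also has norm at most 1, and its inner product with $\varphi_z$ is $\operatorname{agr}_{(x,z)}(\xi)-1/k$. Bessel's inequality gives $|S_x|\le\delta^{-2}$.

For $y\in Y$, let $W_y$ consist of the classes $(x,z)$ with $x$ adjacent to $y$ and $z\in S_x$. Let $m_y$ be the largest number of them that share a projection. Label $y$ with that projection, and label each $x$ uniformly from $S_x$. Use arbitrary labels where these sets are empty. In expectation at least $\delta^2m_y$ edges at $y$ are satisfied, so
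$$\sum_y m_y\le\delta^{-2}\eta\, d|X|=\delta d|X| .$$

The set $W_y$ can be partitioned into $m_y$ sets with no repeated projection. These are conflict sets, so $W_y$ has weight at most $m_y$. Each class $(x,z)$ with $z\in S_x$ belongs to $d$ of the sets $W_y$. Therefore these classes have total weight at most $\delta|X|$.

The remaining classes have agreement at most $1/k+\delta$, and they have total weight at most 1 for each $x$. Hence
$$\mathrm{Val}\le\big((1/k+\delta)^2+\delta\big)|X|\le(1/k^2+3\delta)|X| .$$

Apply Lemma 3.1 with $\gamma=\delta/(3|\Sigma|)$. In the satisfiable case $\mathrm{OPT}\ge(1-\delta)R|X|$. In the other case $\mathrm{OPT}\le(1/k^2+4\delta)R|X|$. For small enough $\delta$, the ratio is below $1/k^2+\varepsilon$. □

## 5. APPROXIMATION WITH SHORT PATHS

The networks above rely on routes that can be very long compared with $k$. We now bound the loss from competition in terms of path length.

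**THEOREM 5.1.** *There is a randomized polynomial-time algorithm, with $k$ and $h$ part of the input, that outputs a placement and a feasible flow on paths of at most $h$ edges, with expected throughput*
$$\Omega\!\left(\frac1{k\tau}+\frac{\log k}{k\tau^2}\right)\mathrm{OPT}_h .$$

### 5.1 The Algorithm

A *commodity* $j=(\alpha,\beta)$ is an ordered pair of potential links $\alpha\in L_u$, $\beta\in L_v$ with $u\ne v$. We write $d_j=d_{uv}$, and we also treat $j$ as a set of two links. Put
$$\Lambda=\tfrac18\ln k,\qquad s=\sqrt\Lambda,\qquad\kappa=k^{-1/4}.$$

**Step I: Solve a relaxation.** We add flows to the semidefinite program of Kindler, Kolla and Trevisan [14]. Each link has a vector $\mathbf v_\alpha$. Write $x_\alpha=\|\mathbf v_\alpha\|^2$ and $\mu_j=\langle\mathbf v_\alpha,\mathbf v_\beta\rangle$. We require that each user's vectors be orthogonal, that $\sum_{\alpha\in L_u}x_\alpha=1$, and that $\mu_j\ge0$.

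Each commodity has a flow $f_j$ between the nodes of its two links, on paths of at most $h$ edges. Its value is $|f_j|$ and its load on $e$ is $f_j(e)$. Maximize $\sum_j|f_j|$ subject to the following, for all $j,\alpha,e$:
$$|f_j|\le d_j\mu_j,\qquad f_j(e)\le c_e\mu_j, \tag{3}$$
$$\sum_{j\ni\alpha}f_j(e)\le c_ex_\alpha,\qquad\sum_jf_j(e)\le c_e. \tag{4}$$

Hop-limited flows have a polynomial-size description using $h+1$ layers of nodes. Giving one common unit vector to the links of an optimal placement, and zero to the others, shows that the optimum is at least $\mathrm{OPT}_h$. Discard links with $x_\alpha=0$ and commodities with $\mu_j=0$.

**Step II: Compute probabilities.** Draw a standard Gaussian vector $\Gamma$. Let $\hat{\mathbf v}_\alpha=\mathbf v_\alpha/\sqrt{x_\alpha}$ and $Z_\alpha=\langle\Gamma,\hat{\mathbf v}_\alpha\rangle$, and put
$$q_\alpha=\tfrac1{10}\sqrt{x_\alpha/k}\;e^{sZ_\alpha-s^2/2}.$$
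For $\alpha\in L_u$, set $p_\alpha=q_\alpha$ if $Z_\alpha\le2s+2$ and $\sum_{\alpha'\in L_u}q_{\alpha'}\le1$. Otherwise set $p_\alpha=0$.

**Step III: Place the users.** Each user independently *selects* at most one link, choosing $\alpha$ with probability $p_\alpha$. A user that selects no link is placed arbitrarily.

**Step IV: Route.** Output a maximum $h$-hop multicommodity flow for this placement.

As usual, we ignore the arbitrarily small numerical errors in solving the relaxation and in sampling.

### 5.2 Approximation Guarantee

Since $s(2s+2)-s^2/2\le2s^2+2$ and $e^2<10$, we always have
$$p_\alpha\le\kappa\sqrt{x_\alpha}. \tag{5}$$
For $j=(\alpha,\beta)$, define the scaling factor
$$\omega_j=\min\{1/\mu_j,\ \Lambda/\sqrt{x_\alpha x_\beta}\}.$$

**LEMMA 5.2.** *Every commodity $j=(\alpha,\beta)$ satisfies $\omega_j\,\mathbb E[p_\alpha p_\beta]\ge\Lambda/(200k)$.*

PROOF. Let $\rho=\langle\hat{\mathbf v}_\alpha,\hat{\mathbf v}_\beta\rangle>0$. Let $\Pr'$ and $\mathbb E'$ refer to the distribution in which the mean of $\Gamma$ is shifted to $s(\hat{\mathbf v}_\alpha+\hat{\mathbf v}_\beta)$. Completing the square in the Gaussian density gives
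$$\mathbb E[p_\alpha p_\beta]=\frac{\sqrt{x_\alpha x_\beta}}{100k}\,e^{\Lambda\rho}\ {\Pr}'[p_\alpha=q_\alpha,\ p_\beta=q_\beta].$$
After the shift, $Z_\alpha$ has mean at most $2s$. So $\Pr'[Z_\alpha>2s+2]<0.03$.

Let $u$ be the user of $\alpha$. For $\alpha'\in L_u$, put $t_{\alpha'}=\langle\hat{\mathbf v}_{\alpha'},\hat{\mathbf v}_\alpha+\hat{\mathbf v}_\beta\rangle\in[0,2]$. Orthogonality gives $\sum_{\alpha'}t_{\alpha'}^2\le4$. Convexity gives $e^{\Lambda t}\le1+tk^{1/4}/2$ on $[0,2]$. By Cauchy–Schwarz,
$$\mathbb E'\sum_{\alpha'\in L_u}q_{\alpha'}=\frac1{10}\sum_{\alpha'\in L_u}\sqrt{x_{\alpha'}/k}\;e^{\Lambda t_{\alpha'}}\le\frac{1+k^{-1/4}}{10}\le\frac15 .$$
Markov's inequality now gives $\Pr'[p_\alpha\ne q_\alpha]<1/4$, and the same holds for $\beta$. Therefore
$$\omega_j\,\mathbb E[p_\alpha p_\beta]\ge\frac{\min\{1/\rho,\Lambda\}\,e^{\Lambda\rho}}{200k}\ge\frac\Lambda{200k},$$
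because $e^{\Lambda\rho}\ge\max\{1,\Lambda\rho\}$. □

Let $X_j$ indicate that both links of $j$ are selected. Put
$$r=\lceil8\tau\rceil,\qquad m=2r+2,\qquad B=m+m\min\{m,\Lambda\}.$$
Call an edge $e$ *overloaded* if $\sum_jX_j\omega_jf_j(e)>Bc_e$. The next proof adapts the deletion method of Janson and Ruciński [10].

**LEMMA 5.3.** *Fix $\Gamma$, an edge $e$, and a commodity $j_0$ that is selected with positive probability. Given $X_{j_0}=1$, the edge $e$ is overloaded with probability at most $1/(2h)$.*

PROOF. Let $w_j=\omega_jf_j(e)/c_e$, and let $S$ be a set of at most $m$ links. We first show that
$$\sum_{j\subseteq S}w_j\le m\min\{m,\Lambda\}. \tag{6}$$
The bound $m^2$ holds because (3) gives $w_j\le1$. For the bound $m\Lambda$, charge each $j$ to its link $\alpha$ with the smaller $x_\alpha$. Then $w_j\le\Lambda f_j(e)/(c_ex_\alpha)$, so by (4) each link is charged at most $\Lambda$.

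Put $Y_S=\sum_{j\not\subseteq S}w_jX_j$. Condition on all links of $S$ being selected, assuming that this has positive probability. Users remain independent, and each $\beta\notin S$ is selected with probability at most $p_\beta$.

By (4) and (5), the commodities that join a given $\alpha\in S$ to a link outside $S$ contribute at most
$$\sum_{j\ni\alpha}\frac{\kappa\Lambda f_j(e)}{c_e\sqrt{x_\alpha}}\le\kappa\Lambda$$
to the expectation of $Y_S$. Similarly, the commodities disjoint from $S$ contribute at most $\kappa^2\Lambda$. Since $2\Lambda\le k^{1/8}$,
$$\mathbb E[Y_S\mid S\text{ selected}]\le2m\kappa\Lambda\le mk^{-1/8}. \tag{7}$$

Now define
$$\Phi=\sum\ \prod_{i=1}^r w_{j_i}X_{j_i},$$
where the sum is over sequences $j_1,\dots,j_r$ with $j_i\not\subseteq j_0\cup\dots\cup j_{i-1}$ for every $i$. Applying (7) to $j_r,j_{r-1},\dots,j_1$ in turn gives $\mathbb E[\Phi\mid X_{j_0}=1]\le(mk^{-1/8})^r$.

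If $e$ is overloaded, then (6) gives $Y_S>m$ whenever $|S|\le m$. Summing in the same order then gives $\Phi>m^r$. By Markov's inequality, this has probability at most $k^{-r/8}\le k^{-\tau}=1/(kh)$. □

PROOF OF THEOREM 5.1. It suffices to exhibit a good flow for the chosen placement. Fix a path decomposition of each $f_j$. For each selected commodity, scale $f_j$ by $\omega_j/B$, and drop every path that contains an overloaded edge.

The result respects capacities. It also respects demands, since each ordered pair of users has at most one selected commodity and $\omega_j|f_j|\le d_j$.

Given $\Gamma$ and $X_j=1$, each path of $f_j$ survives with probability at least $1/2$, by Lemma 5.3 and a union bound over its edges. By Lemma 5.2, the expected throughput is at least
$$\frac\Lambda{400kB}\sum_j|f_j|\ \ge\ \frac{\Lambda}{400kB}\,\mathrm{OPT}_h .$$
Finally, $m\le20\tau$ and $\Lambda\ge(\ln2)/8$, so
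$$\frac\Lambda B=\frac1m\max\Big\{\frac\Lambda{1+\Lambda},\frac\Lambda{1+m}\Big\}=\Omega\Big(\frac1\tau+\frac{\log k}{\tau^2}\Big).\qquad\square$$

### 5.3 Nearly Matching Hardness

**THEOREM 5.4.** *Assume the UGC. There is an absolute constant $C$ such that, for all fixed $k\ge2$ and $h\ge1$, it is NP-hard to approximate $\mathrm{OPT}_h$ within*
$$C\,\frac{\ln k\cdot\ln(2\tau^*)}{k\tau^*}$$
*whenever this number is below 1. This holds with unit capacities and $0/1$ demands.*

A *unique game* is a Label Cover instance whose maps are bijections; we allow parallel edges. The UGC [12] implies that, for every $\eta>0$ and some constant alphabet, it is NP-hard to distinguish games of value at least $1/2$ from games of value at most $\eta$. A proof of the conjecture appears in the recent preprint [20]. We keep it as an explicit hypothesis, and use it only in this subsection.

We may assume that each side of the game is regular of constant degree. Indeed, right-degree reduction [17] makes one side regular of constant degree and multiplies the degrees on the other side by a constant. It uses copies of the original constraints and changes the value by an arbitrarily small constant. Since the constraints are bijections, we can apply it to each side in turn.

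For $G:\mathbb Z_k^\Sigma\to[0,1]$, let $T_\rho G(c)=\mathbb E\,G(c')$. Here each coordinate of the *noisy copy* $c'$ independently equals that of $c$ with probability $\rho$, and is otherwise uniform. Expand $G$ in an orthonormal product basis. The influence $\mathrm{Inf}_z^{\le d}(G)$ is the sum of the squared coefficients of the terms that involve coordinate $z$ and have degree at most $d$. It is convex in $G$, it is at most 1, and its sum over $z$ is at most $d$.

The next lemma is essentially the main lemma of Manurangsi, Nakkiran and Trevisan [16]. We include a proof because we need a constant that is uniform in $k$ and $q$.

**LEMMA 5.5.** *Let $k,q\ge2$ and $\rho=1/\lceil2\sqrt{q\ln k}\rceil$. There are $d$ and $\zeta>0$, independent of $\Sigma$, with the following property. If $G:\mathbb Z_k^\Sigma\to[0,1]$ has mean $1/k$ and all $\mathrm{Inf}^{\le d}_z(G)\le\zeta$, then $\|T_\rho G\|_q\le3/k$.*

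PROOF. For fixed $\theta\in(0,1)$, let $Q_\theta$ be the multilinear expansion of $T_\theta G$, evaluated on independent standard Gaussians. We use the invariance principle [18, Theorem 3.20]. It says that, as $d\to\infty$ and $\zeta\to0$, both the Lévy distance between $T_\theta G$ and $Q_\theta$ and the quantity $\mathbb E\operatorname{dist}(Q_\theta,[0,1])^2$ tend to 0, uniformly in $G$ and $\Sigma$.

Let $S$ be $Q_{1/2}$ clipped to $[0,1]$. Then $\|S-Q_{1/2}\|_2=o(1)$ and $\mathbb ES=1/k+o(1)$. The Gaussian noise operator $U_{2\rho}$ is a contraction that maps $Q_{1/2}$ to $Q_\rho$. So $U_{2\rho}S$ and $T_\rho G$ are $[0,1]$-valued variables at Lévy distance $o(1)$, and their $q$-norms differ by $o(1)$.

Gaussian hypercontractivity [19] gives $\|U_{2\rho}S\|_q\le\|S\|_p$ whenever $4\rho^2(q-1)\le p-1$. This holds for $p=1+1/\ln k$, and then
$$\|S\|_p\le(\mathbb ES)^{1/p}\le e/k+o(1).\qquad\square$$

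PROOF OF THEOREM 5.4. Fix an integer $t\in[1,k]$, to be chosen at the end. Let $q=2+\lceil\ln t\rceil$, and take $\rho,d,\zeta$ from Lemma 5.5. Start from a unique game with $\eta=\zeta^2/(4k^3d)$. We turn the noisy long-code test of [13, 16] into a conflict system.

*Variables.* Choose a representative $c_0$ of each orbit of $\mathbb Z_k^\Sigma$ under the addition of constants. Create a variable $(x,c_0)$ for each $x\in X$ and each representative. For $c=c_0+i\mathbf 1$, write $[x,c,a]$ for the literal $((x,c_0),a-i)$.

*Classes.* Create a class $(y,c,a)$ for each $y\in Y$, $c\in\mathbb Z_k^\Sigma$ and $a\in\mathbb Z_k$. A uniform entry of its list is distributed as $[x,c'\circ\pi_{xy},a]$, where $xy$ is a uniform edge at $y$ and $c'$ is a noisy copy of $c$. Since $\rho$ is rational, a list of constant length realizes this distribution. Put $n_0=|Y|k^{|\Sigma|}$, so that $|W|=kn_0$.

*Conflict sets.* Partition $\mathbb Z_k$ into at most $2k/t$ groups of size at most $t$. For each $y$, $c$ and group $I$, the classes $(y,c,a)$ with $a\in I$ form a conflict set. If $t=1$, omit these sets, since they impose no restriction. The system is $(t,1,b)$-bounded for a constant $b$.

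*Completeness.* Take a labeling that satisfies at least half the edges. Assign $c_0(z_x)$ to $(x,c_0)$, so that $[x,c,a]$ is true exactly when $c(z_x)=a$. Give weight 1 to the $n_0$ classes $(y,c,c(z_y))$. Their average agreement is at least $\rho/2$. By convexity, $\mathrm{Int}\ge\rho^2n_0/4$.

*Soundness.* Suppose the game has value at most $\eta$, and fix a mixed assignment. Let $F_{x,a}(c)$ be the probability it gives to $[x,c,a]$, and let $G_{y,a}(c)$ be the average of $F_{x,a}(c\circ\pi_{xy})$ over the edges at $y$. Each $G_{y,a}$ has mean $1/k$, and $\sum_aG_{y,a}=1$. The class $(y,c,a)$ has agreement $T_\rho G_{y,a}(c)$.

Call $y$ *influential* if $\mathrm{Inf}_z^{\le d}(G_{y,a})>\zeta$ for some $a,z$, and label it with such a $z$. By convexity, at least a $\zeta/2$ fraction of its edges satisfy $\mathrm{Inf}^{\le d}_{\pi_{xy}^{-1}(z)}(F_{x,a})\ge\zeta/2$. Each $x$ has at most $2kd/\zeta$ coordinates with influence at least $\zeta/2$ on some $F_{x,a}$. Label $x$ with a random one, if there is any. At every influential $y$, the expected fraction of satisfied edges is at least $\zeta^2/(4kd)$. Hence at most a $1/k^2$ fraction of $Y$ is influential.

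For fixed $(y,c)$, the agreements sum to 1. So influential vertices contribute at most $n_0/k^2$ to the objective. For any other $y$ and any group $I$, Jensen's inequality and Lemma 5.5 give
$$\mathbb E_c\max_{a\in I}\big(T_\rho G_{y,a}(c)\big)^2\le\big(t(3/k)^q\big)^{2/q}\le9e^2/k^2 .$$
Admissible weights sum to at most 1 within each group, so $\mathrm{Val}=O(n_0/(kt))$.

*Parameters.* We have $\rho^{-2}=O(\ln k\cdot\ln 2t)$. Take $\gamma=k^{-C_1}$, where the absolute integer $C_1$ is large enough that $3\gamma k\le\min\{\rho^2/8,1/k^2\}$. In Lemma 3.1 we then have $g\le k^{C_2t}$ for an absolute $C_2\ge1$. Choose
$$t=\max\big\{1,\ \min\{k,\lfloor(\log_kh)/C_2\rfloor\}\big\}=\Theta(\tau^*).$$
Either $h\ge g$, or $t=1$ and there are no conflict sets. In both cases, Lemma 3.1 gives $\mathrm{OPT}_h\ge\rho^2Rn_0/8$ under completeness and $\mathrm{OPT}_h=O(Rn_0/(kt))$ under soundness. The ratio is $O(\ln k\cdot\ln(2t)/(kt))$, as required. □

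Combining Theorems 5.1 and 5.4 with random placement gives the following.

**COROLLARY 5.6.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $k$ and $h$, the best ratio for $\mathrm{OPT}_h$ achievable in randomized polynomial time lies between $\Omega(1/(k\tau^*))$ and $O(\log^2k/(k\tau^*))$. It is $\Theta(\log k/k)$ when $h\le k^{O(1)}$.*

## 6. DISCUSSION: THE LINK TO MAX-2-AND

Theorem 4.1 conflicts with the ratios $4/9$, $1/(2k-2)$, $1/k$ and $0.874$ stated in Section 5.3.2 of [2]. Those algorithms first compute a maximum flow that may use all potential links. They then use the flow between pairs of links as the weights of a MAX-2-AND instance. This approximates the best way to retain *that particular flow*. A different flow may support a much better placement.

For example, let one user have links to $s_1,\dots,s_k$ and another have links to $t_1,\dots,t_k$, with demand 1 from the first to the second. Give the arc $s_1t_1$ capacity 1, and every other arc $s_at_b$ capacity $1/(k^2-1)$. One maximum flow saturates the small arcs and leaves $s_1t_1$ unused. Given this flow, even an exact MAX-2-AND solver returns a placement with throughput $1/(k^2-1)$, although $\mathrm{OPT}=1$.

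Better tie-breaking would repair this example. Theorem 4.1 shows that no efficient repair works in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The $1/k^2$ guarantee of [2] is unaffected, because its proof compares against the full value of the fractional flow.

## 7. RELATED WORK

### 7.1 Placement and Routing

Keller, Schapira and Rexford [11] study TE with migration in ISP networks. Other models that combine location choices with multicommodity flow include target location [15] and in-network processing [7].

Our use of intended paths and high girth comes from the hardness of undirected edge-disjoint paths [1]. There, the difficulty lies in integral routing. In our setting routing is a linear program once users are placed, so Lemma 3.1 must bound every fractional flow under every placement. Dropping paths that meet overloaded edges is a form of rounding with alterations [5].

### 7.2 Constraint Satisfaction

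To our knowledge, the strongest earlier hardness bounds for migration were those inherited from Max 2-CSP under the UGC. They are $0.87435$ for $k=2$ [2, 4] and $O(\log k/k)$ in general [13, 14]. Kindler, Kolla and Trevisan [14] achieve $\Omega(\log k/k)$ for Max 2-CSP.

We use their vector constraints and their idea of selecting a value with probability proportional to the length of its vector. Their rounding thresholds Gaussian projections. Ours uses truncated exponential weights, so that (5) holds for every Gaussian outcome. This is what allows us to control all the edges of a path at once.

In Theorem 4.1, comparing many neighbors of one Label Cover vertex is in the spirit of Feige's multi-prover reduction [9].

## 8. CONCLUSIONS AND FUTURE WORK

For every fixed $k$, the best deterministic polynomial-time ratio for throughput with migration is $1/k^2$, unless P = NP. When paths have length polynomial in $k$, a randomized algorithm achieves $\Omega(\log k/k)$.

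Several questions remain. A gap of $O(\log^2k)$ is left for intermediate hop limits. Our algorithm's constants are too weak to beat random placement for small $k$, and we do not know the best ratio for $k=2$ with a small hop limit. Our hard networks are also far from real topologies, so better guarantees may hold for planar networks or data-center fabrics.
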